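# PERSISTENCE OF LOCAL MINIMIZERS WITHOUT EPI-CONTINUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that local minimizers persist near a compact complete local minimizing set if the perturbed function is lower semicontinuous and is epi-upper semicontinuous at a point of that set. For lower semicontinuous functions on a locally compact Hausdorff space, we obtain persistence from a weaker condition, in which the set need not consist of minimizers and epi-upper semicontinuity is not required. For nonlinear programs in $\mathbb R^n$ with continuous data, this gives a necessary and sufficient condition for persistence under all perturbations. The inequality constraints need no qualification; any remaining constraints must define a continuously varying set. For subanalytic data, persistence can be tested with one-parameter perturbations that are polynomial in the objective and $C^\infty$ in the inequalities.

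The converse statements rest on a result about lower semicontinuous, globally subanalytic functions with bounded domain. Small positive multiples of a single polynomial remove all their local minimizers except one prescribed point in each connected compact complete local minimizing set, and create no others.

AMS Subject Classification: 90C31, 90C30, 49J53, 32B20

Key Words: Local minimizers, persistence, epi-convergence, nonlinear programming, subanalytic functions.

## SIGNIFICANCE AND EXPLANATION

When the constraints of an optimization problem are degenerate, a small change in the data can remove every feasible point near a local solution. There may nevertheless be a region in which every slightly changed problem has a local solution. For inequality-constrained problems, this paper identifies those regions exactly. Roughly speaking, the region must contain a limit of strictly feasible points, together with everything that can be reached from that point by moving downhill through the feasible set.

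## 1. Introduction.

A local minimizer can vanish under an arbitrarily small change of the problem. Robinson [18, Th. 4.3] gave a general condition that prevents this. Suppose that $f(p_0,\cdot)$ has a compact complete local minimizing set (CLM set), that $f$ is lower semicontinuous, and that $f$ is epi-upper semicontinuous at one point of the set. Then $f(p,\cdot)$ has a CLM set nearby for all $p$ near $p_0$, and the local optimal value is continuous at $p_0$.

Related results are due to Klatte [12] for nonlinear programs and to Kohn and Sternberg [13] for $\Gamma$-limits; see also [4]. Josz *et al.* [11] use a similar principle to study limits of functions without spurious minimizers. More recent work treats Lipschitz stability of a single solution [1], and survival of a given minimizer under perturbations that vanish to high order on the critical set [16].

These persistence theorems follow a minimizing set of the limit problem, and they need the perturbed problems to recover its value. In nonlinear programming this is usually ensured by a constraint qualification. Without one the minimizing set may become infeasible, although local minimizers may still be forced to exist uphill from it.

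We replace the CLM set and the epi-upper semicontinuity hypothesis by one weaker notion, that of a *trap*. Theorem 4.2 shows that local minimizers persist near every trap in a locally compact Hausdorff space. This extends the persistence assertion of Robinson's theorem; continuity of the value cannot be retained in this generality. Theorem 5.1 shows that the resulting criterion is necessary and sufficient for finite-dimensional programs with continuous data and unqualified inequality constraints. Theorems 4.3 and 5.2 sharpen the converse for subanalytic data, where polynomial perturbations of the objective suffice. For such data, in particular, a compact set is persistent under all epi-continuous, lower semicontinuous perturbations as soon as it is persistent along every polynomial ray.

Several ingredients come from earlier work. The closure of the strictly feasible set plays a similar role in the barrier theory of Fiacco and McCormick [8]. Traps resemble the setwise local minima of Josz and Li [10], but a continuous objective need not be constant on the boundary of a trap. The one-variable reduction in Proposition 3.1 adapts the tangency method of [15]. Lemma 3.2 combines the second-order jets of [6] with a stratification argument of the kind used in [3]. Theorem 3.6 is an analogue, for singular sets and nonsmooth functions, of the cancellation of minima in Morse theory [14]. Polynomials with prescribed local minimizers on $\mathbb R^n$ itself are constructed in [19].

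Section 2 collects definitions and facts about subanalytic functions. Section 3 constructs the polynomial needed for the converse statements. Section 4 proves the persistence theorem, and Section 5 applies it to nonlinear programming.

## 2. Epi-limits and plateaus.

Let $P$ be a topological space with base point $p_0$, let $X$ be a locally compact Hausdorff space, and let $f:P\times X\to(-\infty,+\infty]$. As in [18], limits as $p\to p_0$ include the value $p=p_0$, and the lower and upper epi-limits are

$$E_*f(x):=\liminf_{(p,x')\to(p_0,x)}f(p,x'),\qquad E^*f(x):=\sup_{V}\ \limsup_{p\to p_0}\ \inf_{x'\in V}f(p,x'),$$

where $V$ runs over the neighborhoods of $x$. The function $f$ is epi-upper semicontinuous at $x$ if $E^*f(x)\le f(p_0,x)$. We abbreviate "lower semicontinuous" to lsc, and write $\psi_S$ for the function equal to $0$ on $S$ and $+\infty$ elsewhere.

A nonempty set is a *CLM set* of a function if it is the set of minimizers of that function on $\operatorname{cl}G$, for some open set $G$ containing it. Local minimizers and CLM sets are always required to have finite value.

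DEFINITION 2.1: A compact set $M\subset X$ is *persistent* for $f$ if, for each neighborhood $G$ of $M$, there is a neighborhood $U$ of $p_0$ such that $f(p,\cdot)$ has a local minimizer in $G$ for every $p\in U$.

For the converse statements we work in $\mathbb R^n$, and we write *definable* for "globally subanalytic." Semialgebraic sets and bounded subanalytic sets are definable. A function is definable if its graph over its effective domain is definable; this includes analytic functions restricted to compact semialgebraic sets. Data are *definable near* $M$ if their restrictions to some semialgebraic neighborhood of $M$ are definable. We use the following standard facts [7, §4].

**(D1)** Sets described by first-order formulas in definable data are definable. A definable set has finitely many connected components, each definable and connected by definable paths. In particular, an infinite definable subset of $\mathbb R$ contains an interval. A definable subset of $\mathbb R^2$ with finite vertical fibers is, apart from finitely many points, a finite union of graphs of definable $C^1$ functions on open intervals.

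**(D2)** A definable family of nonempty sets has a definable selection. A definable curve is $C^1$ except at finitely many parameter values, and has limits at its ends if it is bounded. Every point in the closure of a definable set is the limit of a continuous definable curve in that set.

**(D3)** A definable set can be partitioned into finitely many definable $C^2$ manifolds (strata), compatibly with finitely many given definable subsets, so that Whitney's condition (a) holds. That is, if points of one stratum converge to a point $z$ of another and their tangent spaces converge, then the limit contains the tangent space at $z$.

**(D4)** If $\alpha,\beta$ are continuous and definable on a compact set and $\alpha^{-1}(0)\subset\beta^{-1}(0)$, then $|\alpha|\ge c|\beta|^m$ for some $c>0$ and some integer $m\ge1$.

**(D5)** If $\alpha:Y\times(0,1)\to(0,\infty)$ is definable, there is an integer $m$ such that for each $x\in Y$ we have $\alpha(x,r)>r^m$ for all small $r$. How small $r$ must be may depend on $x$, but $m$ does not.

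We also need equations for a definable arc.

LEMMA 2.2: *Let $\Gamma$ be the image of a definable curve in $\mathbb R^n\setminus\{b\}$ tending to $b$. There are a closed ball $N$ centered at $b$, functions $q\ge0$ and $\ell$ analytic near $N$, and a continuous definable curve $y(s)$, defined on an interval about $0$ with $y(0)=b$, such that:*

*(a) every zero $x\in N$ of $q$ satisfies $x=y(\ell(x))$;*

*(b) for small $s\ge0$ we have $q(y(s))=0$ and $\ell(y(s))=s$, and $y(s)\in\Gamma$ if $s>0$.*

PROOF: By Puiseux's theorem for subanalytic arcs [2], the curve is parametrized near $b$ by convergent real power series $\gamma(t)$, $t>0$, one coordinate being $b_i\pm t^k$. If $k$ is minimal, $\gamma$ is injective on a small complex disc. Its image is then a complex analytic curve germ whose normalization is $\gamma$. The conductor of the normalization is a nonzero ideal [9], so for every large $j$ the function $t^j$ is the composition of a holomorphic germ with $\gamma$.

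Take $j$ odd, let $\ell$ be the real part of that germ on $\mathbb R^n$, and put $y(s):=\gamma(s^{1/j})$. Let $q$ be the sum of the squared moduli of a system of equations for the complex curve. If $\gamma(t)$ is real, then $\gamma(\bar t)=\gamma(t)$, so $t$ is real. Hence (a) and (b) hold when $N$ is small. ∎

DEFINITION 2.3: Let $f_0:\mathbb R^n\to(-\infty,+\infty]$, and let $L$ be its set of local minimizers. A *plateau* of $f_0$ with value $c$ is a connected component of $L_c:=\{x\in L\mid f_0(x)=c\}$. A compact plateau is a *well*.

LEMMA 2.4: *Let $f_0$ be lsc and definable, with bounded domain.*

*(a) There are finitely many plateaus, and each is definable.*

*(b) The wells are exactly the connected compact CLM sets. A well with value $c$ is a component of $\{f_0\le c\}$.*

*(c) If $W$ is a plateau with value $c$ and $y\in\operatorname{cl}W\setminus W$, then $y\notin L$ or $f_0(y)<c$.*

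PROOF: If $f_0(L)$ contained an interval, there would be a definable curve $x(\tau)$ in $L$ with $f_0(x(\tau))=\tau$. At a point of continuity of the curve this contradicts local minimality. Thus $f_0(L)$ is finite, and (a) follows from (D1).

Near a point of $L_c$, the sets $L_c$ and $\{f_0\le c\}$ coincide. By (a), each plateau with value $c$ is therefore relatively open in $\{f_0\le c\}$. If it is compact, it is a component of that set and a CLM set. Conversely, a compact CLM set with value $c$ is open and closed in $L_c$. This proves (b).

In (c), lower semicontinuity gives $f_0(y)\le c$, and $y\notin L_c$ because $W$ is closed in $L_c$. ∎

The next section shows that a suitable polynomial perturbation reduces each well to a point and removes every other plateau.

## 3. Local minimizers of polynomially perturbed functions.

In this section $f_0$ is lsc and definable, with nonempty bounded domain, and $Z$ consists of exactly one point from each well. Our first result shows that any polynomial can be used to break ties on the plateaus without creating local minimizers elsewhere.

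PROPOSITION 3.1: *For each polynomial $u$ there are a polynomial $\varphi$ in one variable and a number $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$, then every local minimizer of $f_0+\varepsilon\,\varphi\circ u$ belongs to $L$ and is a local minimizer of $u$ on its plateau.*

PROOF: Let $\Sigma$ be the definable set of pairs $(x,\lambda)$, with $x\in\operatorname{dom}f_0$ and $\lambda>0$, such that

$$f_0(y)\ge f_0(x)-\lambda\langle\nabla u(x),y-x\rangle-o(|y-x|)\quad\text{as }y\to x.$$

Given a definable curve $(x(\tau),\lambda(\tau))$ in $\Sigma$, apply this inequality in both directions along the curve. For all but finitely many $\tau$ we obtain

$$(f_0\circ x)'=-\lambda\,(u\circ x)'. \tag{3.1}$$

Consequently the plane set $\{(u(x),f_0(x))\mid(x,\lambda)\in\Sigma\}$ has finite vertical fibers: otherwise we could select a curve with $u\circ x$ constant and $f_0(x(\tau))=\tau$. Apart from finitely many points, this set is a finite union of graphs of definable $C^1$ functions $t_j(s)$.

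For each $j$, only finitely many $s$ admit a pair $(x,\lambda)\in\Sigma$ with $u(x)=s$, $f_0(x)=t_j(s)$ and $\lambda\ne-t_j'(s)$. Indeed, a selection over an interval of such $s$ would violate (3.1). Hence

$$\Lambda(s):=\{\lambda\mid (x,\lambda)\in\Sigma\text{ for some }x\text{ with }u(x)=s\}$$

is finite for all but finitely many $s$. Choose a finite set $E$ outside which $\mu(s):=\min(\Lambda(s)\cup\{1\})$ is defined, positive and continuous, and put

$$\omega(s):=\prod_{\sigma\in E}(s-\sigma)^{2m}.$$

Apply (D5) on each side of each $\sigma\in E$. For every large $m$ we find $\varepsilon_0>0$ such that $\mu\ge\varepsilon_0\omega$ on the bounded set $u(\operatorname{dom}f_0)\setminus E$. By (D5) again, we may take $m$ so large that each $x\in\operatorname{dom}f_0\setminus L$ satisfies

$$f_0(x)-\min_{|y-x|\le r}f_0(y)>r^{2m}\quad\text{for all small }r>0. \tag{3.2}$$

Let $\varphi$ be an antiderivative of $\omega$; it is strictly increasing.

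Now let $x$ be a local minimizer of $f_0+\varepsilon\,\varphi\circ u$, where $0<\varepsilon<\varepsilon_0$, and let $s=u(x)$. If $s\notin E$, then $\varepsilon\omega(s)$ belongs to $\Lambda(s)$ and is smaller than $\mu(s)$, which is impossible. Thus $s\in E$, and

$$\varphi(u(y))-\varphi(u(x))=O(|y-x|^{2m+1}).$$

By (3.2), $x$ must belong to $L$. Since $f_0$ is constant on the plateau of $x$ and $\varphi$ is strictly increasing, $x$ locally minimizes $u$ there. ∎

It remains to find a polynomial that has no local minimizer on any plateau, except at points of $Z$. For this we use a second-order necessary condition that is preserved under limits.

For a plateau $W$, let $J_W$ be the set of triples $(x,v,A)$, with $x\in W$, $v\in\mathbb R^n$ and $A$ a symmetric matrix, such that

$$\langle v,y-x\rangle+\tfrac12\langle A(y-x),y-x\rangle\ge-o(|y-x|^2)\quad\text{as }y\to x\text{ in }W. \tag{3.3}$$

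Let $J$ be the closure of the union of the sets $J_W$. These sets are all definable. The inequality (3.3) is preserved when its left side is composed with $t\mapsto\alpha t+\kappa t^2/2$, where $\alpha>0$. Therefore

$$(x,v,A)\in J\iff(x,\alpha v,\alpha A+\kappa vv^T)\in J\qquad(\alpha>0,\ \kappa\in\mathbb R). \tag{3.4}$$

LEMMA 3.2: *If $(x(\tau),v(\tau),A(\tau))$ is a definable curve in $J$, then for all but finitely many $\tau$,*

$$\langle v,x'\rangle=0\quad\text{and}\quad\langle Ax',x'\rangle\ge\langle v',x'\rangle. \tag{3.5}$$

PROOF: First consider a $C^2$ curve in one set $J_W$. Putting $y=x(\tau+s)$ in (3.3) gives

$$s\langle v,x'\rangle+\tfrac12s^2\big(\langle v,x''\rangle+\langle Ax',x'\rangle\big)\ge-o(s^2).$$

Thus $\langle v,x'\rangle=0$ along the curve, and $\langle v,x''\rangle+\langle Ax',x'\rangle\ge0$. Differentiating the first relation gives $\langle v,x''\rangle=-\langle v',x'\rangle$, so (3.5) holds.

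Now stratify $J$ as in (D3), compatibly with the sets $J_W$. We have shown that (3.5) holds for every tangent vector $(x',v',A')$ to a stratum contained in some $J_W$. Every point of $J$ lies in the closure of such a stratum. By condition (a), every tangent vector to any stratum is a limit of tangent vectors of this kind, so it also satisfies (3.5). Finally, except at finitely many parameter values, a definable curve is $C^1$ and lies locally in one stratum. ∎

Let $K:=\operatorname{cl}L$, which is compact. For a definable $C^2$ function $w$ on an open set, define

$$S(w):=\{x\mid(x,\nabla w(x),\nabla^2w(x))\in J\}\subset K.$$

This set is relatively closed, and it contains every local minimizer of $w$ on a plateau. Moreover, $w(S(w))$ is finite, since a definable curve in $S(w)$ with $w(x(\tau))=\tau$ would contradict (3.5).

We call a definable $C^2$ function $w$ on $\mathbb R^n$ *clean at* $x$ if either $x\notin S(w)$, or all of the following hold:

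- $x$ is an isolated point of $S(w)$;
- $w$ is analytic near $x$;
- if $x\in L\setminus Z$, then $x$ is not a local minimizer of $w$ on its plateau.

The points at which $w$ is clean form an open set. We call $w$ *admissible* if it is clean wherever $w\le0$. A subset of $K$ is *covered* if some admissible function is negative on it. The next two lemmas will be used to show that $K$ is covered.

LEMMA 3.3: *Let $u$ be admissible, and let $g$ be a definable $C^2$ function on $\mathbb R^n$ that is clean on $\{g\le0,\ u\ge0\}$. Then every compact set $Y\subset K$ on which $\min\{u,g\}<0$ is covered. In particular, a finite union of covered compact sets is covered.*

PROOF: The points where $g\le0$ and $g$ is not clean form a compact subset of $\{u<0\}$. Hence $g$ is clean on $\{g\le0,\ u\ge-\eta_0\}$ for some $\eta_0>0$. The part of $S(g)$ in this set is compact and discrete, so it is finite. We can therefore choose $\eta\in(0,\eta_0)$ so that:

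(i) $u<-3\eta$ on $Y\cap\{g\ge0\}$;

(ii) $u(S(u))$ does not meet $[-3\eta,-\eta]$;

(iii) $S(g)$ does not meet $\{g\le0,\ u=-\eta\}$.

Let $\chi:\mathbb R\to[0,1]$ be a semialgebraic $C^2$ function equal to $0$ on $(-\infty,-3\eta]$ and to $1$ on $[-2\eta,\infty)$. For $\lambda>0$ put

$$z:=\min\{u+\eta,0\}^3,\qquad w_\lambda:=\chi(u)\,g+\lambda z.$$

By (i), $w_\lambda<0$ on $Y\cap\{g\ge0\}$. Where $g<0$, both terms of $w_\lambda$ are nonpositive and at least one is negative. Thus $w_\lambda<0$ on $Y$.

We claim that for large $\lambda$ the set $S(w_\lambda)$ misses the band $\{-3\eta\le u<-\eta\}$. Otherwise there is a definable curve $x(\lambda)\in S(w_\lambda)$ in the band, defined for all large $\lambda$, with a limit $\bar x\in K$. Dividing the derivatives of $w_\lambda$ by $\lambda$ and passing to the limit, we find that $\bar x\in S(z)$. If $u(\bar x)<-\eta$, then $\bar x\in S(u)$ by (3.4), contrary to (ii). Hence $u(\bar x)=-\eta$, and for large $\lambda$ we have $w_\lambda=g+\lambda z$ near $x(\lambda)$.

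Let $v(\lambda)$ and $A(\lambda)$ be the gradient and Hessian of $w_\lambda$ at $x(\lambda)$. Then $v'=Ax'+\nabla z(x)$, so (3.5) gives $(z\circ x)'\le0$ for large $\lambda$. But $z(x(\lambda))$ is negative and tends to $0$. This contradiction proves the claim.

Fix a large $\lambda$, and let $w_\lambda(x)\le0$. We check that $w_\lambda$ is clean at $x$.

- If $u(x)<-3\eta$, then $w_\lambda=\lambda(u+\eta)^3$ near $x$, and cleanness follows from that of $u$ and (3.4).
- If $x$ is in the band, then $x\notin S(w_\lambda)$.
- If $u(x)=-\eta$, then $w_\lambda$ and $g$ agree to second order at $x$, so $x\notin S(w_\lambda)$ by (iii).
- If $u(x)>-\eta$, then $w_\lambda=g$ near $x$, and $g$ is clean at $x$.

Thus $w_\lambda$ is admissible. ∎

LEMMA 3.4: *Let $b$ belong to a plateau $W$. Suppose that a definable curve in $W\setminus\{b\}$ tends to $b$, and that each point of the curve is covered. Then $b$ is covered.*

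PROOF: Take $N,q,\ell,y$ from Lemma 2.2. Let $Q(s)$ be the set of values $q(x)$ at those $x\in N$ for which $\ell(x)=s$ and

$$(x,\nabla q(x)-\mu\nabla\ell(x),A)\in J\quad\text{for some }\mu\in\mathbb R\text{ and some }A.$$

Each $Q(s)$ is finite. Otherwise we could select such triples along a curve with $\ell(x(\tau))=s$ and $q(x(\tau))=\tau$, contrary to the equality in (3.5). Apply (D5) to the least positive element of $Q(s)\cup\{1\}$. We obtain a positive odd integer $m$ such that, for small $s>0$,

$$Q(s)\cap(0,s^m]=\emptyset. \tag{3.6}$$

Since $\langle\nabla\ell(y(s)),y'(s)\rangle=1$, the equality in (3.5) also shows that, for small $s>0$,

$$(y(s),-\nabla\ell(y(s)),A)\notin J\quad\text{for every }A. \tag{3.7}$$

Fix $s_1>0$ so that $y([0,s_1])\subset\operatorname{int}N$ and so that (3.6), (3.7) and Lemma 2.2(b) hold on $(0,s_1]$. Choose an admissible $u$ with $u(y(s_1))<0$.

For $0<\delta\le1$ define on $N$

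$$g_\delta:=q-\delta\ell^m+\max\{\ell-s_1,0\}^3.$$

Since $m$ is odd, $\ell\ge0$ wherever $g_\delta\le0$. As $\delta\downarrow0$, the compact sets $\{g_\delta\le0\}$ therefore decrease to $y([0,s_1])$. This arc misses the compact set

$$N':=\partial N\cup\{x\in N\mid\ell(x)\ge s_1,\ u(x)\ge0\}.$$

Fix $\delta$ so that $g_\delta>0$ on $N'$.

We claim that $b$ is the only possible point of $S(g_\delta)$ in $\{g_\delta\le0,\ \ell<s_1\}$. Let $x$ be such a point and let $s=\ell(x)$, so that $0\le q(x)\le s^m$. If $s=0$, then $x=b$. If $s>0$ and $q(x)>0$, then $q(x)\in Q(s)$, contrary to (3.6). If $s>0$ and $q(x)=0$, then $x=y(s)$ and $\nabla q(x)=0$. In that case $\nabla g_\delta(x)$ is a positive multiple of $-\nabla\ell(x)$, contrary to (3.7) and (3.4). This proves the claim.

Choose $\eta>0$ so that $g_\delta>\eta$ on $N'$ and $g_\delta(S(g_\delta))$ misses $(0,\eta]$. Let $\beta:\mathbb R^n\to[0,1]$ be a semialgebraic $C^2$ function supported in $\operatorname{int}N$ and equal to $1$ near $\{g_\delta\le\eta\}$. Put

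$$g:=\beta\,(g_\delta-\eta)+1-\beta.$$

Then $\{g\le0\}=\{g_\delta\le\eta\}$, and $g=g_\delta-\eta$ near this set.

The set $\{g\le0,\ \ell<s_1\}$ is a neighborhood of $b$, contains $\{g\le0,\ u\ge0\}$, and contains no point of $S(g)$ other than possibly $b$. Moreover, $g$ is analytic near $b$, and $g(y(s))=-\eta-\delta s^m<g(b)$ with $y(s)\in W$ for $0<s\le s_1$. Hence $g$ is clean on $\{g\le0,\ u\ge0\}$. Since $g(b)<0$, Lemma 3.3 shows that $b$ is covered. ∎

PROPOSITION 3.5: *There is a polynomial whose local minimizers on the plateaus all belong to $Z$.*

PROOF: We first show that every point of $K$ is covered. If $x\in K$ and $x\notin L\setminus Z$, let $w=|\cdot-x|^2$. As $w(S(w))$ is finite, $w-\eta$ is admissible for small $\eta>0$, so $x$ is covered.

Suppose that some point is not covered. All such points lie in $L$, so we can choose one, say $x$, with the least value of $f_0$. Let $W$ be its plateau. Then $\operatorname{cl}W$ contains a covered point $y$. If $W$ is a well, take $y\in Z\cap W$. Otherwise take $y\in\operatorname{cl}W\setminus W$ and use Lemma 2.4(c).

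By (D1) and (D2) there is a definable path from $y$ to $x$ that lies in $W$ after its initial point. The covered points form a relatively open subset of $K$, so the path has a first uncovered point $b$, and $b\in W$. The part of the path just before $b$ satisfies the hypotheses of Lemma 3.4, a contradiction.

Each point of $K$ thus has a covered compact neighborhood in $K$. By compactness and Lemma 3.3, $K$ is covered. We obtain a function $u$ that is clean everywhere, and $S(u)$ is a finite set $\{b_1,\dots,b_k\}$.

We now replace $u$ by a polynomial. Let $B$ be a closed ball with $K\subset\operatorname{int}B$, and put $\pi(x):=\prod_i|x-b_i|^2$. By (D4), for every large $m$ there is $c>0$ with

$$\operatorname{dist}\big((x,\nabla u(x),\nabla^2u(x)),J\big)\ge c\,\pi(x)^m\qquad(x\in B). \tag{3.8}$$

By cleanness and (D5), we can take $m$ so large that each $b_i\in L\setminus Z$, with plateau $W_i$, satisfies

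$$\inf\{u(y)\mid y\in W_i,\ |y-b_i|\le r\}<u(b_i)-r^{2m}\quad\text{for small }r>0. \tag{3.9}$$

Since $u$ is analytic near each $b_i$, Hermite interpolation gives a polynomial $u_1$ with $u-u_1=O(|x-b_i|^{2m+5})$ for every $i$. The derivatives of order $j\le2$ of $\rho:=(u-u_1)/\pi^{m+1}$ are $O(|x-b_i|^{3-j})$, so $\rho$ extends to a $C^2$ function. Approximate $\rho$ in $C^2(B)$ by a polynomial $u_2$, and put $\tilde u:=u_1+\pi^{m+1}u_2$. Then

$$u-\tilde u=\pi^{m+1}(\rho-u_2).$$

Because $|\nabla\pi|^2=O(\pi)$ on $B$, the derivatives of $\pi^{m+1}$ of order at most two are $O(\pi^m)$. For a sufficiently good approximation, (3.8) therefore gives $S(\tilde u)\subset\{b_1,\dots,b_k\}$. Finally, $u-\tilde u=O(|x-b_i|^{2m+2})$, so by (3.9) no $b_i\in L\setminus Z$ locally minimizes $\tilde u$ on its plateau. ∎

THEOREM 3.6: *Let $f_0:\mathbb R^n\to(-\infty,+\infty]$ be lsc and globally subanalytic, with bounded domain. Let $Z$ consist of one point from each well. Then there is a polynomial $h$ such that, for all sufficiently small $\varepsilon>0$, the set of local minimizers of $f_0+\varepsilon h$ is exactly $Z$.*

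PROOF: The assertion is trivial if the domain is empty. Otherwise apply Proposition 3.1 to the polynomial $u$ supplied by Proposition 3.5, and put $h=\varphi\circ u$. For small $\varepsilon>0$, all local minimizers of $f_0+\varepsilon h$ lie in $Z$.

Each well $W$ is a CLM set with respect to a bounded open set $G$ containing only one point of $Z$. The minimum of $f_0$ on $\partial G$ exceeds its value on $W$. For small $\varepsilon$, a minimizer of $f_0+\varepsilon h$ on $\operatorname{cl}G$ therefore lies in $G$, and it must be that point of $Z$. ∎

Taking $f_0$ to be an indicator function, we see that every nonempty compact connected subanalytic set carries a polynomial with exactly one local minimizer, at any prescribed point. In the remaining sections we use Theorem 3.6 to prove the necessity of conditions for persistence.

## 4. Persistence in local minimization.

We return to a function $f:P\times X\to(-\infty,+\infty]$. For a nonempty compact set $D\subset X$ put

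$$E^*f(D):=\sup_{V}\ \limsup_{p\to p_0}\ \inf_{x\in V}f(p,x),$$

where $V$ runs over the open sets containing $D$. Clearly $E^*f(D)\le E^*f(x)$ for each $x\in D$. Let $f^\#(y)$ be the upper limit of $f(p,x)$ as $(p,x)\to(p_0,y)$ within $\operatorname{dom}f$, with the convention $\sup\emptyset=-\infty$.

DEFINITION 4.1: A nonempty compact set $D$ is a *trap* for $f$ if $E^*f(D)<+\infty$ and each $y\in D$ has a neighborhood $N$ such that

$$E_*f(z)>\min\{E^*f(D),\,f^\#(y)\}\quad\text{for all }z\in N\setminus D. \tag{4.1}$$

The right side of (4.1) may vary with $y$, so the barrier around a trap need not have a uniform height.

THEOREM 4.2: *Let $X$ be a locally compact Hausdorff space, let $f(p,\cdot)$ be lsc for each $p$, and let $D$ be a trap for $f$. For each open set $G\supset D$ and each real $c>E^*f(D)$, there is a neighborhood $U$ of $p_0$ such that, for every $p\in U$, the set $G$ contains a compact CLM set of $f(p,\cdot)$ with value less than $c$. In particular, $D$ is persistent.*

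PROOF: Suppose that the set $P'$ of parameters for which the conclusion fails meets every neighborhood of $p_0$. Choose an ultrafilter $\mathcal U$ on $P$ containing $P'$ and converging to $p_0$.

Let $H$ consist of those $(y,t)\in X\times[-\infty,+\infty]$ for which $(p_0,y,t)$ is in the closure of the graph of $f$ over $\operatorname{dom}f$. Then $H$ is closed, and

$$E_*f(y)\le t\le f^\#(y)\quad\text{for }(y,t)\in H. \tag{4.2}$$

Let $\mathcal V$ be the family of open sets $V\supset D$ with compact closure contained in $G$, directed by reverse inclusion. The intersection of these closures is $D$.

For $V\in\mathcal V$, let $\theta_V(p)$ be the minimum of $f(p,\cdot)$ on $\operatorname{cl}V$, and put $t_V:=\lim_{\mathcal U}\theta_V(p)$. Then $t_V\le E^*f(D)<c$, so the set of $p\in P'$ with $\theta_V(p)<c$ belongs to $\mathcal U$. For such $p$, the minimizers on $\operatorname{cl}V$ form a nonempty compact set. This set is not contained in $V$, since it would then be a CLM set of the required kind. Choose a minimizer $y_V(p)\in\partial V$, and let $y_V\in\partial V$ be its limit along $\mathcal U$. Then $y_V\notin D$ and $(y_V,t_V)\in H$.

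As $V$ shrinks, $t_V$ is nondecreasing, and it converges to some $t\le E^*f(D)$. The net $(y_V)$ is eventually contained in each set $\operatorname{cl}V'$ with $V'\in\mathcal V$, so it has a cluster point $y\in D$. As $H$ is closed, $(y,t)\in H$. By (4.2), for every $V$,

$$E_*f(y_V)\le t_V\le t\le\min\{E^*f(D),f^\#(y)\}.$$

Every neighborhood of $y$ contains some $y_V$, and this contradicts (4.1). ∎

To compare this with [18, Th. 4.3], let $D$ be the CLM set of that theorem, with value $\theta_0$ and associated open set $G$. Epi-upper semicontinuity at a point of $D$ gives $E^*f(D)\le\theta_0$. Lower semicontinuity gives $E_*f(z)=f(p_0,z)>\theta_0$ on $G\setminus D$. Thus $D$ is a trap. In general, compactness shows that the values obtained in Theorem 4.2 lie asymptotically between $\min_D E_*f$ and $E^*f(D)$ as the neighborhoods shrink. Under Robinson's hypotheses both bounds equal $\theta_0$.

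We next show that, for subanalytic bounds on the two epi-limits, Theorem 4.2 accounts for every set that must be persistent.

THEOREM 4.3: *Let $M\subset\mathbb R^n$ be compact. Let $a\le b$ be lsc functions from $\mathbb R^n$ to $(-\infty,+\infty]$ that are definable near $M$. The following are equivalent.*

*(a) For some real $c$, the set $M$ contains a component of $\{a\le c\}$ that meets $\{b\le c\}$.*

*(b) $M$ is persistent for every $f$ such that each $f(p,\cdot)$ is lsc, $a\le E_*f$, and $E^*f\le b$.*

*(c) $M$ is persistent for every family $f_0+ph$, with $p\in[0,1]$ and $p_0=0$, where $h$ is a polynomial and $f_0$ is lsc, definable near $M$, and satisfies $a\le f_0\le b$.*

PROOF: Let $N$ be a compact semialgebraic neighborhood of $M$ on which $a$ and $b$ are definable. Each set $N\cap\{a\le c\}$ has finitely many components. A component contained in $M$ is therefore compact and relatively open in $\{a\le c\}$. Thus the components lying in $M$ are the same for $N\cap\{a\le c\}$ as for $\{a\le c\}$.

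Suppose that $D$ is a component as in (a) and that $f$ is as in (b). Then $E^*f(D)\le c$, while $E_*f\ge a>c$ at nearby points outside $D$. Hence $D$ is a trap, and (b) follows from Theorem 4.2. Also (b) implies (c), since both epi-limits of $f_0+ph$ equal $f_0$.

Suppose now that (a) fails. Let $W_1,\dots,W_k$ be the wells of $b+\psi_N$, with values $c_1,\dots,c_k$. Let $D_j$ be the component of $N\cap\{a\le c_j\}$ containing $W_j$. No $D_j$ is contained in $M$. The function

$$f_0:=\min\{b,\ c_1+\psi_{D_1},\dots,\ c_k+\psi_{D_k}\}$$

is of the kind allowed in (c).

Let $W$ be a well of $f_0+\psi_N$, with value $c$. Then $W$ meets some $D_j$ with $c_j\le c$. Otherwise $b=c$ on $W$, so $W$ would be a connected compact CLM set of $b+\psi_N$; it would then equal some $W_j\subset D_j$ with $c_j=c$. By Lemma 2.4(b), $W$ contains this $D_j$, so $W\not\subset M$.

We can therefore apply Theorem 3.6 to $f_0+\psi_N$ with $Z\cap M=\emptyset$. For small $p>0$, the function $f_0+ph$ has no local minimizer in the neighborhood $(\operatorname{int}N)\setminus Z$ of $M$. Thus (c) fails. ∎

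When $a=b$, the families in (b) are epi-continuous, and (a) says precisely that $M$ contains a compact CLM set. For subanalytic functions, Robinson's condition is therefore necessary even for persistence along polynomial rays. In nonlinear programming we have more information than bounds on the epi-limits, and the next section uses it through the term $f^\#$ in (4.1).

## 5. How to decide persistence in nonlinear programming.

Let $\Omega\subset\mathbb R^n$ be open; closures in this section are taken in $\Omega$. Let $C\subset\Omega$ be closed, and let $e_0:\Omega\to\mathbb R$ and $g_0:\Omega\to\mathbb R^r$ be continuous. By a *perturbation* of these data we mean a family of problems

$$\text{minimize } e(p,x)\quad\text{subject to}\quad g(p,x)\le0,\quad x\in T(p), \tag{5.1}$$

where $e$ and $g$ are continuous on $P\times\Omega$ and reduce to $e_0$ and $g_0$ at $p_0$. The multifunction $T$ has closed values, satisfies $T(p_0)=C$, and is closed and lsc at $p_0$. Thus every point outside $C$ has a neighborhood missing $T(p)$ for $p$ near $p_0$, and every open set meeting $C$ meets $T(p)$ for $p$ near $p_0$.

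This allows $T$ to represent arbitrary fixed constraints. It can also represent perturbed equations that are regular in the sense of [17] at each of their solutions. We impose no regularity on the inequalities. Persistence for (5.1) refers to the function $f$ equal to $e$ at feasible points and to $+\infty$ elsewhere.

Write

$$F:=\{x\in C\mid g_0(x)\le0\},\qquad F^\circ:=\operatorname{cl}\{x\in C\mid g_{0,i}(x)<0\text{ for all }i\}.$$

We say that $D\subset F$ is *closed under descent* if each $y\in D$ has a neighborhood in which every $z\in F$ with $e_0(z)\le e_0(y)$ belongs to $D$.

THEOREM 5.1: *A compact set $M\subset\Omega$ is persistent for every perturbation (5.1) if and only if every neighborhood of $M$ contains a compact set that is closed under descent and meets $F^\circ$.*

PROOF (if): By Theorem 4.2, it suffices to show that such a set $D$ is a trap for every perturbation. Each open set $V\supset D$ contains a point $x\in C$ with all $g_{0,i}(x)<0$ and with $e_0(x)<1+\max_De_0$. Continuity of $e$ and $g$, with lower semicontinuity of $T$, then gives $E^*f(D)\le1+\max_De_0$. Moreover, $f^\#\le e_0\le E_*f$, and $E_*f=+\infty$ outside $F$. Closedness under descent now gives (4.1).

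(only if): Suppose that a compact neighborhood $M'\subset\Omega$ of $M$ contains no such set. Given $\delta>0$, we shall construct data within $2\delta$ of the original data that have no local minimizer in $\operatorname{int}M'$.

Let $N\subset\Omega$ be a compact neighborhood of $M'$. Choose $\rho\in(0,\delta)$ so that $N$ contains the closed $3\rho$-neighborhood of $M'$, and so that $e_0$ and each $g_{0,i}$ vary by at most $\delta$ between points of $N$ at distance at most $2\rho$. A *chain* is a finite sequence in $F$, with steps of length at most $\rho$, along which $e_0$ does not increase.

Every $x\in F^\circ\cap M'$ starts a chain that leaves $M'$. Otherwise the set $D$ of endpoints of chains from $x$ lies in $M'$. Cover $M'$ by $\nu$ sets of diameter at most $\rho$. A shortest chain to a given endpoint has at most two points in each of these sets, hence at most $2\nu$ points. It follows that $D$ is compact. It is also closed under descent and contains $x$, contrary to our assumption.

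Write $B_x$ for the closed ball of radius $\rho$ about $x$. Cover $F^\circ\cap M'$ by finitely many such balls with centers in that set. From each center follow a chain to its first point outside $M'$. Let $R$ be the finite set of all points on these chains, and put $S:=\bigcup_{x\in R}B_x$. If $R$ is empty, adding $\delta$ to each constraint function makes $M'$ infeasible, and the construction is complete. Otherwise define

$$\tilde e(z):=\min_{x\in R}\,[\,e_0(x)+\lambda\operatorname{dist}(z,B_x)\,].$$

Choose $\lambda>0$ so that $(\max_Re_0-\min_Re_0)/\lambda$ is less than $\rho$ and less than the distance between any two disjoint balls of the family.

Let $z\in B_{x'}$ with $x'\in R$, and let $x$ attain the minimum defining $\tilde e(z)$. Since $\tilde e(z)\le e_0(x')$, the choice of $\lambda$ gives $|z-x|\le2\rho$ and $B_x\cap B_{x'}\neq\emptyset$. From $e_0(x)\le\tilde e(z)\le e_0(x')$ we get $|\tilde e(z)-e_0(z)|\le\delta$.

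The segment from $z$ to a point of $B_x\cap B_{x'}$ lies in $S$, and $\tilde e\le\tilde e(z)$ on it by convexity of the distance. The same inequality holds on $B_x$ and on the balls about the later points of a chain through $x$. Thus the component of $S\cap\{\tilde e\le\tilde e(z)\}$ containing $z$ leaves $M'$. By Lemma 2.4(b), no well of the semialgebraic function $\tilde e+\psi_S$ is contained in $M'$.

Theorem 3.6 supplies a polynomial $h$, with $|h|\le\delta$ on $S$, such that $\tilde e+h+\psi_S$ has no local minimizer in $M'$. By Tietze's theorem there is a continuous $e_\delta$ on $\Omega$ that equals $\tilde e+h$ on $S$ and satisfies $|e_\delta-e_0|\le2\delta$. With $\beta:=\max\{0,1-\operatorname{dist}(\cdot,S)/\rho\}$, put

$$g_{\delta,i}:=g_{0,i}-\beta\max\{g_{0,i},0\}+\delta(1-\beta),\qquad T_\delta:=C\cup S.$$

Where $\beta>0$ we have $g_{0,i}\le\delta$, so $|g_{\delta,i}-g_{0,i}|\le\delta$ everywhere. Also $T_\delta$ lies within distance $\delta$ of $C$.

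Every point of $S$ is feasible for the new data. A point of $(C\cap M')\setminus S$ is not in $F^\circ$, so some $g_{0,i}$ is nonnegative there, and then $g_{\delta,i}$ is positive. The new feasible set therefore agrees with $S$ in $M'$, and the new problem has no local minimizer in $\operatorname{int}M'$.

Taking $P=\{0,1,\frac12,\frac13,\dots\}$, $p_0=0$ and $\delta=p$ gives a perturbation for which $M$ is not persistent. ∎

If $C=\Omega$, this construction changes only $e_0$ and $g_0$. For subanalytic data we can always keep $C$ fixed, dispense with the neighborhoods of $M$, and use a single smooth direction of perturbation.

THEOREM 5.2: *Suppose that $e_0$, $g_0$ and $C$ are definable near the compact set $M\subset\Omega$. The following are equivalent.*

*(a) $M$ contains a compact set that is closed under descent and meets $F^\circ$.*

*(b) $M$ is persistent for every perturbation (5.1).*

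*(c) $M$ is persistent for every perturbation of the form*

$$e=e_0+ph,\qquad g_i=g_{0,i}+pk,\qquad T(p)=C\qquad(p\in[0,1],\ p_0=0),$$

*where $h$ is a polynomial and $k$ is a nonnegative $C^\infty$ function.*

PROOF: Theorem 5.1 shows that (a) implies (b), and (b) includes (c). Suppose that (a) fails. Choose a compact semialgebraic neighborhood $N$ of $M$ in the interior of a set on which the data are definable. Then $F\cap N$ and $F^\circ\cap N$ are compact and definable.

We first show that each $x\in F^\circ\cap N$ can be joined to a point outside $M$ by a definable path in $F\cap N$ along which $e_0$ does not increase. By the triangulation theorem for continuous definable functions on compact sets [5, Th. 4.5], there is a definable homeomorphism from a finite simplicial complex onto $F\cap N$ that makes $e_0$ affine on each simplex. Identify $F\cap N$ with this complex.

Let $D$ consist of the endpoints of finite sequences starting at $x$ in which consecutive points share a closed simplex and $e_0$ does not increase. A sequence using a simplex twice can be shortened, so $D$ is compact. Every point of the complex sufficiently near $y\in D$ shares a simplex with $y$. If $D$ were contained in $M$, it would therefore be closed under descent, and (a) would hold. Hence some sequence ends outside $M$, and its segments form the required path.

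Choose such a path from one point of each well of $e_0+\psi_{F^\circ\cap N}$. Let $S$ be the union of $F^\circ\cap N$ and these finitely many paths.

Every well $W$ of $e_0+\psi_S$ meets one of the paths. Otherwise it would be a connected compact CLM set of $e_0+\psi_{F^\circ\cap N}$, and so would contain the initial point of a path. By Lemma 2.4(b), $W$ contains the remainder of any path that it meets. Thus $W\not\subset M$. Theorem 3.6 gives a polynomial $h$ such that, for small $p>0$, the local minimizers of $e_0+ph$ on $S$ form a fixed finite set $Z$ disjoint from $M$.

Let $k\ge0$ be a $C^\infty$ function with zero set $S$, and let $p>0$. Every point of $S$ is feasible. A feasible point $x\in N$ with $k(x)>0$ would satisfy $g_{0,i}(x)<0$ for all $i$, and hence belong to $S$, which is absurd. The feasible set therefore agrees with $S$ in $N$. For small $p>0$ there is no local minimizer in $(\operatorname{int}N)\setminus Z$, so (c) fails. ∎

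We conclude with two examples. First consider

$$\text{minimize }(x-1)^2+y^2\quad\text{subject to}\quad xy^2\le0,$$

with $C=\Omega=\mathbb R^2$. Here $F^\circ$ is the half-plane $x\le0$, and $F$ is its union with the $x$-axis. The only local minimizer is $(1,0)$. The constraint $xy^2+p\le0$, with $p>0$, removes every feasible point near it, so [18, Th. 4.3] does not apply.

However, the segment $[0,1]\times\{0\}$ is closed under descent and meets $F^\circ$ at the origin. It is therefore persistent for every perturbation. A compact subset of the segment that contains the origin and is closed under descent must be the whole segment. By Theorem 5.2, no smaller compact subset is persistent for every perturbation.

The second example shows that the degree of $h$ cannot be bounded in terms of the dimension. Take no inequalities, and let

$$C=\{(s,0)\mid s\ge0\}\cup\{(s,s^m)\mid s\ge0\},\qquad e_0(x,y)=y,\qquad M=\{(0,0)\}.$$

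Condition (a) of Theorem 5.2 fails. Nevertheless, $M$ is persistent for $e_0+ph$ whenever $h$ has degree less than $m$. To see this, we may assume $h(0,0)=0$. If $h(s,0)$ vanishes identically, every point $(s,0)$ with $s>0$ remains a local minimizer.

Otherwise both $h(s,0)$ and $h(s,s^m)$ are asymptotic to $cs^j$ as $s\downarrow0$, with $c\ne0$ and $1\le j<m$. If $c>0$, the origin is a local minimizer. If $c<0$, fix $\delta>0$. For small $p>0$, the function $s^m+ph(s,s^m)$ vanishes at $0$, is negative for small $s>0$, and is positive at $\delta$. It therefore has a local minimizer in $(0,\delta)$.

If $s^m$ is replaced by $e^{-1/s}$, the same argument applies to polynomials of every degree. Thus the subanalyticity assumption cannot be omitted from Theorem 5.2, although Theorem 5.1 does not need it.
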